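# A Short Proof of the Cvitanić–Prelec–Radas–Šikić Theorem on Logarithmic Equilibrium Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider surveys that must reward honest answers under every common prior, and whose equilibrium payoffs depend only on the type probabilities and the posteriors of the realized state. Cvitanić, Prelec, Radas and Šikić showed that, with at least three states and three types, such payoffs are logarithmic up to a term common to all respondents. They assume a condition on the mixed derivative of score differences, a Taylor expansion of the payoffs, and an additional symmetry in the type probabilities. We give a short proof that uses only one-variable calculus and needs only the first of these three assumptions.

*Key words:* proper scoring rules, logarithmic score, incentive compatibility, posterior locality, Bayesian Truth Serum

## 1 Introduction

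Consider a planner who surveys an infinite population of Bayesian respondents without knowing their common prior. The Bayesian Truth Serum of Prelec (2004) makes honesty an equilibrium. In that equilibrium, each respondent earns the logarithm of his posterior probability of the true state, plus a term that is the same for everyone. Must other mechanisms pay in the same way?

The main theorem of Cvitanić, Prelec, Radas and Šikić (2020), henceforth CPRS, gives conditions under which they must. For at least three states and three types, and subject to further smoothness and symmetry hypotheses, it has the form

$$\text{incentive compatibility}+\text{posterior locality}+\text{separation of variables}\ \Longrightarrow\ \text{logarithmic scoring}.$$

Locality means that the payoffs in a state involve no posteriors of other states. Separation of variables means that the mixed derivative of the score difference of two types, taken in their two posteriors, involves no other type's posterior.

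Our result is a short proof of this implication, without the further hypotheses. The idea is to study the score difference of two types at a *tie*, that is, where their posteriors agree. There, the two incentive constraints fix both its value and its slope. Separation of variables then shows that the difference depends on no other posterior, and comparison with a third type identifies it as a logarithm.

**Relationship to existing literature.** For one respondent and at least three states, it is classical that local proper scoring rules are logarithmic; see Savage (1971) and Bernardo (1979). The difficulty in the survey problem is that each payoff may also depend on the posteriors of all the other types.

The only earlier proof we know is that of CPRS. (Our description and statement numbers follow their preprint.) They derive a first-order condition by Lagrange multipliers in their Lemma 3.1. In their Proposition 3.1 they expand the payoff in a multivariate Taylor series and use an infinite family of coefficient identities to split it into an individual part and a symmetric part. In their Theorem 3.1 they impose a symmetry on the individual part, invoke a differentiability result of Savage, and apply the first-order condition again. Our proof needs no series and no outside regularity result, and the splitting follows from the conclusion. Cvitanić, Prelec, Radas and Šikić (2019) characterize the Bayesian Truth Serum by a different set of axioms, modeled on those for entropy.

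The tools we combine are known. The slope at a tie is the first-order condition of CPRS, which we rederive. The use of a third state to show that its multiplier is constant appears in their proof and in Dawid, Lauritzen and Parry (2012, Lemma 5.1). CPRS also pair the constraints of two types, following Schervish (1989), in their separate theorem on ranking respondents. Our second step is the elementary uniqueness argument for the one-dimensional wave equation. The identity in our third step is a form of Sincov's equation; see Gronau (2014).

Section 2 sets up the model, Section 3 states and proves the theorem, and Section 4 concludes. The Appendix checks two examples, which the proof does not use.

## 2 Model, Definitions and Assumptions

### 2.1 The prior and the posteriors

We work in the model of CPRS. The state of nature $\Omega$ lies in $\{1,\dots,N\}$. Each of infinitely many respondents has a type $T\in\{1,\dots,M\}$, and the types are i.i.d. given $\Omega$. Write

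$$s_k=\Pr(T=k),\qquad z_k^i=\Pr(\Omega=i\mid T=k),\qquad s_k^i=\Pr(T=k\mid \Omega=i).$$

The vector $S=(s_1,\dots,s_M)$ ranges over positive probability vectors. A *$Z$-matrix* is an $M\times N$ matrix $[z_k^i]$ with positive entries whose rows sum to one. Its $i$-th column is denoted by $z^i\in(0,1)^M$. We may choose $S$ and $Z$ independently, since every such pair arises from the prior $\Pr(T=k,\Omega=i)=s_kz_k^i$.

### 2.2 Equilibrium payoffs and incentive compatibility

Under posterior locality, type $k$ earns $F_i(z_k^i,z_{-k}^i;s_k,s_{-k})$ in state $i$. Here $F_i:(0,1)^{2M}\to\mathbb R$, and the subscript $-k$ deletes coordinate $k$. A respondent who imitates type $j$ earns the payoff of type $j$. For $z\in(0,1)^M$ we suppress $S$ and write

$$F_k^i(z)=F_i(z_k,z_{-k};s_k,s_{-k}),\qquad D_{kj}^i(z)=F_k^i(z)-F_j^i(z).$$

**Definition 2.1.** The family $\{F_i\}$ is a *Posterior-Local Equilibrium Payoff System* (PLEPS) if it has the following two properties.

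- (i) *Symmetry.* Applying the same permutation to $z_{-k}$ and $s_{-k}$ leaves $F_i(z_k,z_{-k};s_k,s_{-k})$ unchanged.
- (ii) *Incentive compatibility.* For every $S$, every $k\ne j$, and every $Z$-matrix whose rows $k$ and $j$ differ,

$$\sum_{i=1}^N z_k^i\,D_{kj}^i(z^i)\;>\;0\;>\;\sum_{i=1}^N z_j^i\,D_{kj}^i(z^i).\tag{2.1}$$

The two halves of (2.1) are the separation inequality of CPRS for the pairs $(k,j)$ and $(j,k)$. They say that neither type wants to imitate the other.

**Definition 2.2.** A PLEPS is *budget-balanced* if the population's average score is always zero, that is, $\sum_j s_j^iF_j^i(z^i)=0$ for all $S$, $Z$ and $i$.

## 3 Possible equilibrium payoffs

### 3.1 The logarithm and two other examples

The benchmark PLEPS is $F_k^i(z)=\log z_k$. It satisfies (2.1) by Gibbs' inequality: for positive probability vectors $p\neq q$,

$$\sum_i p^i\log(p^i/q^i)>\sum_i p^i(1-q^i/p^i)=0.$$

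With only two states or two types there are other smooth solutions.

**Example 3.1.** If $N=2$, then $F_k^i(z)=-(1-z_k)^2$ is a PLEPS. If $M=2$, then $F_k^i(z)=z_k/(z_1+z_2)$ is a PLEPS.

The Appendix shows that both examples satisfy the assumption below and violate the conclusion of the theorem. So, like CPRS, we treat $N\ge3$ and $M\ge3$.

### 3.2 When must the payoffs be logarithmic?

Let $\partial_k$ denote differentiation in $z_k$. The separation of variables condition is Assumption 3.1 of CPRS.

**Assumption 3.1.** For all $S$, $i$ and $k\ne j$, the derivative $\partial_k(\partial_jD_{kj}^i)$ exists on $(0,1)^M$ and depends on $z$ only through $z_k$ and $z_j$.

Since $D_{jk}^i=-D_{kj}^i$, differentiating in the other order gives the same assumption. We do not require the mixed derivative to be continuous.

**Theorem 3.1.** *Let $M,N\ge3$, and let $\{F_i\}$ be a PLEPS that satisfies Assumption 3.1. Then there is a symmetric function $\lambda(S)>0$ such that, for all $S$, $i$, $k$, $j$ and $z$,*

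$$F_k^i(z)-F_j^i(z)=\lambda(S)\log(z_k/z_j).\tag{3.1}$$

*Consequently:*

*(a) The payoffs have an additive representation*

$$F_k^i(z)=G_i(z_k;S)+H_i(z;S),\tag{3.2}$$

*with $G_i$ symmetric in $S$ and $H_i$ symmetric in the pairs $(z_1,s_1),\dots,(z_M,s_M)$. In every such representation, $G_i(x;S)=\lambda(S)\log x+B_i(S)$ for some function $B_i$.*

*(b) If the PLEPS is budget-balanced, then*

$$F_k^i(z^i)=\lambda(S)\log z_k^i-\lambda(S)\sum_{j=1}^M s_j^i\log z_j^i.$$

**Remark 3.1.** Parts (a) and (b) contain Proposition 3.1 and Theorem 3.1 of CPRS. Their Taylor series hypothesis is not needed, and the existence of a representation with $G_i$ symmetric in $S$ is now a conclusion.

**Proof.** Fix $S$. In the first two steps we also fix $k\ne j$ and write $D^i=D_{kj}^i$.

*Step 1: Value and slope at a tie.* Call $z\in(0,1)^M$ a tie if $z_k=z_j$. We show that there is a constant $\lambda_{kj}$ such that

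$$D^i(z)=0\quad\text{and}\quad\partial_jD^i(z)=-\lambda_{kj}/z_j\qquad\text{for every state } i \text{ and every tie } z.\tag{3.3}$$

Take a $Z$-matrix whose rows $k$ and $j$ both equal $p$, and any two states $a\ne b$. In row $j$, add $t$ to entry $a$ and subtract $t$ from entry $b$. Let $d_i(t)$ be the value of $D^i$ at column $i$ of the new matrix. Only row $j$ moves, so $d_i$ is differentiable. For small $t\ne0$, (2.1) reads

$$\sum_i p^id_i(t)\;>\;0\;>\;\sum_i p^id_i(t)+t\,[d_a(t)-d_b(t)].$$

The two outer expressions agree at $t=0$, so by continuity both vanish there. Each therefore has a local extremum at $0$, and hence zero derivative. These two derivatives differ by $d_a(0)-d_b(0)$. As $a$ and $b$ were arbitrary, the numbers $d_i(0)=D^i(z^i)$ are all equal. Their $p$-average is zero, so they all vanish. Together with the zero derivative of the left expression, this gives

$$D^a(z^a)=0,\qquad z_j^a\,\partial_jD^a(z^a)=z_j^b\,\partial_jD^b(z^b).\tag{3.4}$$

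Since $N\ge3$, any two ties $u,v$ with $u+v<\mathbf 1$ coordinatewise can serve as columns $a$ and $b$: set every other column equal to $(\mathbf 1-u-v)/(N-2)$. Now let $a,a'$ be any states and $u,u'$ any ties. Choose $b\notin\{a,a'\}$ and $v=(\varepsilon,\dots,\varepsilon)$ with $\varepsilon$ small. Then (3.4) gives $D^a(u)=0$ and

$$u_j\,\partial_jD^a(u)=\varepsilon\,\partial_jD^b(v)=u'_j\,\partial_jD^{a'}(u').$$

This proves (3.3).

*Step 2: The other posteriors drop out.* Write $D^i(x,y,r)$, where $x=z_k$, $y=z_j$, and $r$ lists the remaining coordinates. For fixed $r$ and $r'$, put

$$E(x,y)=D^i(x,y,r)-D^i(x,y,r').$$

By (3.3), both $E$ and $\partial_yE$ vanish when $x=y$. By Assumption 3.1, $\partial_yE$ is constant in $x$, so it vanishes everywhere. Then $E$ is constant in $y$, so it too vanishes everywhere. We may therefore write $D_{kj}^i(z)=D_{kj}^i(z_k,z_j)$.

*Step 3: Comparison with a third type.* Since $M\ge3$, there is a type $m\notin\{k,j\}$. For any such $m$, score differences add:

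$$D_{kj}^i(x,y)=D_{km}^i(x,w)+D_{mj}^i(w,y)\qquad\text{for all }x,y,w\in(0,1).\tag{3.5}$$

Hence $\partial_yD_{kj}^i(x,y)$ does not depend on $x$. It thus equals its value at $x=y$, which is $-\lambda_{kj}/y$. Since $D_{kj}^i(x,x)=0$, we obtain

$$D_{kj}^i(x,y)=\lambda_{kj}\log(x/y).$$

Setting $w=y$ in (3.5) gives $\lambda_{kj}=\lambda_{km}$, and setting $w=x$ gives $\lambda_{kj}=\lambda_{mj}$. So the constant depends on neither index, which proves (3.1). It is positive by (2.1) and Gibbs' inequality.

*The consequences.* By Definition 2.1(i), permuting the pairs $(z_m,s_m)$ permutes the payoffs $F_m^i$ in the same way. Comparing (3.1) before and after the permutation shows that $\lambda(S)$ is symmetric. By (3.1), the quantity $H_i=F_k^i(z)-\lambda(S)\log z_k$ is the same for all $k$, so it is also unchanged by the permutation. This gives (3.2). In any such representation, (3.1) yields $G_i(x;S)-G_i(\tfrac12;S)=\lambda(S)\log(2x)$, which completes (a).

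For (b), evaluate (3.1) at $z^i$, multiply by $s_j^i$, and sum over $j$. ∎

**Remark 3.2.** Step 1 does not use a third type. If $M=2$ and a representation (3.2) is assumed along with the other hypotheses, then (3.3) says that $G_i'(x;S)=\lambda_{12}/x$. So $G_i$ is logarithmic in that case too.

## 4 Conclusions

With at least three states and three types, Assumption 3.1 alone forces the score differences of a PLEPS to be a positive multiple of the log ratios of posteriors. Incentive compatibility and a third state determine the value and slope at ties. Assumption 3.1 removes the other posteriors, and a third type carries the slope away from ties. The proof needs incentive compatibility at all the priors constructed in Step 1, so it does not address mechanisms designed for a restricted family of priors.

## 5 Appendix

**Verification of Example 3.1.** Both systems satisfy Definition 2.1(i). Both satisfy Assumption 3.1, because $D_{kj}^i$ is a smooth function of $z_k$ and $z_j$ alone. Let $p\ne q$ be rows $k$ and $j$ of a $Z$-matrix. It suffices to check the left half of (2.1), since the right half follows by exchanging $k$ and $j$.

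In the first example, where $N=2$,

$$\sum_{i=1}^2p^i\left[(1-q^i)^2-(1-p^i)^2\right]=(p^1-q^1)^2>0.$$

In the second, writing $2p^i=(p^i+q^i)+(p^i-q^i)$ gives

$$\sum_ip^i\,\frac{p^i-q^i}{p^i+q^i}=\frac12\sum_i\frac{(p^i-q^i)^2}{p^i+q^i}>0.$$

In both cases $D_{kj}^i$ is bounded and not identically zero, so (3.1) fails. ∎
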